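\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\G{{\cal G}}
\def\eps{\varepsilon}
\def\ii{{\rm i}}
\def\tr{\mathop{\rm tr}}
\def\qed{\hfill$\square$\medskip}

\title{Products of Independent Heavy-Tailed Random Matrices
and an Extremal Property of the Cauchy-Lorentz Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider products of a fixed number $n\geq2$ of independent rectangular
random matrices of comparable sizes, in which any square factor may be
inverted. Each factor has i.i.d.\ symmetric entries with a bounded density,
and either a power tail of index $\alpha_i<2$ with a power remainder, or a
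finite moment of order greater than two ($\alpha_i=2$). We find the radial
quantiles of the limiting eigenvalue distribution and prove a sharp lower
bound on their ratios. Among products of $k$ quotients of such matrices, of
given sizes, the law of a product of $k$ Cauchy-Lorentz matrices is the least
spread out, and it occurs only when all variances are finite. Without
inverses, i.i.d.\ Cauchy entries give a stretched exponential tail, while
unequal indices give a power tail with exponent
$2/\sum_i|\alpha_i^{-1}-\alpha_{i-1}^{-1}|$, the sum being cyclic. In
particular the limit can depend on the order of the factors.
\end{abstract}

\section{Introduction}

Products of independent random matrices are among the few non-Hermitian
models whose spectra can be computed exactly. The eigenvalues form a
determinantal process for products of complex Ginibre matrices \cite{AB}, for
the quotient of two Ginibre matrices \cite{Kr}, called a spherical or
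Cauchy-Lorentz matrix, and for products of Ginibre matrices and their
inverses \cite{ARRS}. Bouali \cite{Bo} studied $k$ rectangular Cauchy-Lorentz
factors with size ratios $1+\lambda_j$, where $\lambda_1=0$. The macroscopic
law in \cite[Proposition 4.2]{Bo} is the rotation invariant measure that gives
mass $q$ to the exterior of the disc of radius
\begin{equation}\label{CL}
R_{\rm CL}(q)=\prod_{j=1}^k\Big(\frac{1+\lambda_j-q}{q}\Big)^{1/2},
\qquad 0<q<1.
\end{equation}
For square factors (see also \cite{GKT,Ze}) its density is $\rho_k$, where
\begin{equation}\label{rho}
\rho_\nu(z)=\frac1{\pi\nu}\,\frac{|z|^{2/\nu-2}}{(1+|z|^{2/\nu})^2},
\qquad \nu>0.
\end{equation}

The abstract of \cite{Bo} describes the factors as having i.i.d.\ Cauchy
entries. The computations, however, concern a unitarily invariant density,
under which the entries are dependent. This raises two questions. Does
(\ref{CL}) hold when the entries really are independent Cauchy variables? If
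not, how far does it extend to matrices built from independent entries?

For finite variance the answer is known. Bordenave \cite{Bor} proved that
$\rho_1$ is universal for one quotient, G\"otze, K\"osters and Tikhomirov
\cite{GKT} treated products of quotients, and K\"osters and Tikhomirov
\cite{KT} treated arbitrary products of independent square matrices and
inverses. The limits are given by the Haagerup-Larsen formula \cite{HL,HS}:
each factor contributes its own term to the radial quantile function,
whatever its position. For invariant ensembles the order is irrelevant even at
finite size \cite{IK}. For infinite variance, Bordenave, Caputo and Chafa\"i
\cite{BCC} found the limiting law of a single matrix, and elliptic and
self-normalized versions were obtained in \cite{CO,HeL}. Heavy-tailed matrices
are in general not asymptotically free \cite{Ma}, so the Haagerup-Larsen
formula is not available for their products.

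We find a replacement for that formula, for rectangular factors and inverses
with arbitrary tail indices, under the hypotheses of section two (symmetry,
bounded density, and a power remainder in the tail). It has one term for each
\emph{pair of neighbouring factors}. It shows that (\ref{CL}) fails for
i.i.d.\ Cauchy entries, that (\ref{CL}) gives a sharp lower bound on the spread
of the spectrum of $k$ quotients, and exactly which products in our class have
the limit (\ref{rho}). All our results concern the macroscopic law.

Several tools are borrowed. We use Girko's Hermitization and the cyclic
linearization of \cite{BJW,OS}. The description of a heavy-tailed resolvent by
stable variables and fractional moments comes from \cite{CB,BAG,BCC}, and its
quantitative form from \cite{BG}. What we add is the solution of the resulting
cyclic system, a propagation argument that controls the small singular values,
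and the inequality of section four.

In section two we define the model and state the limiting law, which is proved
in section three. In section four we prove the lower bound and find the cases
of equality. In section five we compute tails and give examples. Two technical
lemmas are proved in appendices A and B.

\section{Density of eigenvalues}

Let $0<\alpha\leq2$ and $\beta=\alpha/2$. We say that a random variable $\xi$
has \emph{index} $\alpha$ if $\xi$ and $-\xi$ have the same law, this law has
a bounded density on $\R$ or on $\C$, and for some $\delta>0$
\begin{equation}\label{hyp}
\begin{aligned}
&\P(|\xi|>x)=\frac{\Gamma(1+\beta)}{\Gamma(1-\beta)}\,x^{-\alpha}
\big(1+O(x^{-\delta})\big)\quad\text{as }x\to\infty,&&\text{if }\alpha<2,\\
&\E|\xi|^2=1\quad\text{and}\quad\E|\xi|^{2+\delta}<\infty,&&\text{if }\alpha=2.
\end{aligned}
\end{equation}
The constants only fix the scale.

Fix $n\geq2$ and signs $\eps_1,\dots,\eps_n\in\{1,-1\}$. The subscript $i$ is
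always read modulo $n$. Let $N=N_1\leq N_i$ and
$L_i=N_i/N\to\ell_i\in[1,\infty)$ as $N\to\infty$, with $N_i=N_{i+1}$ whenever
$\eps_i=-1$. Let $X_1,\dots,X_n$ be independent matrices, where $X_i$ has size
$N_i\times N_{i+1}$ and its entries are independent copies of
$N^{-1/\alpha_i}\xi_i$. Here $\xi_i$ is a fixed variable of index
$\alpha_i=2\beta_i$. We denote by $\mu_N$ the empirical distribution of the
$N$ eigenvalues of
$$Y=X_1^{\eps_1}X_2^{\eps_2}\cdots X_n^{\eps_n}.$$

Let $S_1,\dots,S_n$ be independent positive stable variables, with
$\E e^{-sS_i}=e^{-s^{\beta_i}}$. Thus $S_i=1$ if $\beta_i=1$. Recall that
$\E S_i^s<\infty$ for every real $s<\beta_i$. Put
$$T_i=S_{i-1}^{\eps_{i-1}}S_i^{\eps_i},\qquad
\phi_i(u)=\E\frac{uT_i}{1+uT_i},\qquad \sigma_i=\eps_{i-1}\eps_i.$$
The function $\phi_i$ is an increasing diffeomorphism from $(0,\infty)$ onto
$(0,1)$. For $0<q<1$ let $p_i(q)=q$ if $\eps_i=1$, let $p_i(q)=\ell_i-q$ if
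$\eps_i=-1$, and define $R(q)>0$ by
\begin{equation}\label{R}
R(q)^2=\prod_{i=1}^n\frac{p_i(q)^{\eps_i/\beta_i}}{u_i(q)},
\qquad u_i(q)=\phi_i^{-1}(q/\ell_i).
\end{equation}

\begin{theorem}\label{main}
The function $R$ is smooth and $R'<0$. As $N\to\infty$, $\mu_N$ converges
weakly in probability to the rotation invariant probability measure $\mu$
determined by
$$\mu\big(|z|>R(q)\big)=q,\qquad 0<q<1.$$
Its density on the circle $|z|=R(q)$ is $-1/(2\pi R(q)R'(q))$.
\end{theorem}

If all $\alpha_i=2$, then $u_i=q/(\ell_i-q)$. A factor then contributes
$\ell_i-q$ to $R^2$, and an inverted factor contributes $1/q$. This gives back
the known finite variance laws, including (\ref{CL}).

We will need a second expression for $R$. For $x>0$, integration by parts gives
\begin{equation}\label{ibp}
\begin{aligned}
\Gamma(1+\beta_i)\,\E(S_i+x)^{-\beta_i}
&=\int_0^\infty\beta_is^{\beta_i-1}e^{-s^{\beta_i}-xs}ds\\
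&=1-x\int_0^\infty e^{-s^{\beta_i}-xs}ds=\E\frac{S_i}{S_i+x}.
\end{aligned}
\end{equation}
Let $Z$ be a positive variable independent of $S_i$, and let $0<x<1$. Let $v>0$
solve $\E\,[vS_i/(vS_i+Z)]=x$, and set
$$\Lambda_i(Z,x)=\frac{x^{1/\beta_i}}{v}
=\Big(\Gamma(1+\beta_i)\,\E(vS_i+Z)^{-\beta_i}\Big)^{1/\beta_i},$$
where the second equality is (\ref{ibp}). By the second expression,
$\partial_x\Lambda_i<0$. By the first, $\Lambda_i$ decreases when $Z$ is
increased, and it is continuous under almost sure convergence of $Z$ to a
positive finite limit. For $Z=S_{i-1}^{-\sigma_i}$ and $x=p_i(q)/\ell_i$ one
has $v=u_i(q)^{\eps_i}$. Hence
\begin{equation}\label{R2}
R(q)^2=\prod_{i=1}^n\Big(\ell_i^{1/\beta_i}\,
\Lambda_i\big(S_{i-1}^{-\sigma_i},\,p_i(q)/\ell_i\big)\Big)^{\eps_i}.
\end{equation}
Every term has a negative derivative in $q$, which proves the first assertion
of the theorem.

\section{Equations for the resolvent}

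In this section and in the appendices, $w$ ranges over a compact set
${\cal K}\subset\C\setminus\{0\}$ and $N$ is large. The constants $c,C>0$
depend on neither $N$ nor $w$.

\subsection{Linearization}

Let $t_1=w^{-\eps_1}$ and $t_i=1$ for $i\neq1$, so that
$Y/w=(t_1X_1)^{\eps_1}\cdots(t_nX_n)^{\eps_n}$. For each $1\leq i\leq n$ with
$\eps_i=\eps_{i+1}$, insert after the $i$th factor an identity matrix with
exponent $-\eps_i$. The exponents now alternate cyclically. If the first one is
$+1$, move the last matrix to the front. We obtain
$$\Pi=Q_1^{-1}P_1\cdots Q_d^{-1}P_d,$$
which equals $Y/w$ or $Q_1^{-1}(Y/w)Q_1$. Define a square block matrix $M=M(w)$
by $(Mx)_k=Q_kx_k-P_kx_{k+1}$, with $k$ modulo $d$. Then
\begin{equation}\label{det}
\det M=\det(1-Y/w)\prod_{k=1}^d\det Q_k.
\end{equation}

We regard the row and column indices of $M$ as disjoint sets, each divided into
$d$ blocks. The factor $X_i$ occupies one row block and one column block, which
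we call its \emph{ends}. If $\eps_i=1$, let $I_i$ be its row end and $J_i$ its
column end. If $\eps_i=-1$, let $I_i$ be its column end and $J_i$ its row end.
Thus $|I_i|=|J_{i-1}|=N_i$. If $\sigma_i=-1$ then $J_{i-1}=I_i$. If $\sigma_i=1$
then $J_{i-1}$ and $I_i$ are distinct blocks, matched by one of the inserted
identity matrices. Every block is an end of some $X_i$.

Set
$$\eta=\exp\big(-(\log N)^{1/2}\big),\qquad\tau=\exp\big((\log N)^{2/3}\big).$$
We write $x\approx y$ if $x-y=O(\eta^K)$ for every $K$, uniformly in $w$. For
instance $N^{-c}\tau^C\approx0$ and $\tau^{-c}\approx0$. Let $\widehat M$ be
obtained from $M$ by replacing with zero the entries of the $X_i$ whose modulus
exceeds $\tau$. Put
$$H=\begin{pmatrix}0&\widehat M\\ \widehat M^*&0\end{pmatrix},\qquad
\G=(H-\ii\eta)^{-1},\qquad
\Phi(w)=\frac1N\E\log\det(\eta^2+\widehat M\widehat M^*).$$
Since $\G=(H+\ii\eta)(H^2+\eta^2)^{-1}$, we have $\G_{jj}=\ii g_j$ with
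$0<g_j\leq1/\eta$. Define positive numbers $a_i,b_i,f_i$ by
\begin{equation}\label{ab}
\begin{gathered}
a_i^{\beta_i}=\frac{|t_i|^{\alpha_i}\Gamma(1+\beta_i)}{N}
\sum_{j\in J_i}\E g_j^{\beta_i},\qquad
b_i^{\beta_i}=\frac{|t_i|^{\alpha_i}\Gamma(1+\beta_i)}{N}
\sum_{j\in I_i}\E g_j^{\beta_i},\\
f_i=\big(a_ib_i/|t_i|^2\big)^{\beta_i}.
\end{gathered}
\end{equation}
Finally let $A_i=a_iS_i$, $B_i=b_{i-1}S_{i-1}$, and
\begin{equation}\label{gam}
\begin{aligned}
&\gamma_i=\gamma_i'=\frac1{\eta+A_i+B_i}&&\text{if }\sigma_i=-1,\\
&\gamma_i=\frac1{\eta+A_i+(\eta+B_i)^{-1}},\quad
\gamma_i'=\frac1{\eta+B_i+(\eta+A_i)^{-1}}&&\text{if }\sigma_i=1.
\end{aligned}
\end{equation}

\begin{lemma}\label{cav}
For fixed $0<s\leq1$, uniformly in $j\in I_i$ and $j'\in J_{i-1}$,
$$\E g_j^s\approx\E\gamma_i^s,\qquad\E g_{j'}^s\approx\E(\gamma_i')^s,\qquad
w\,\partial_w\Phi\approx-\eps_1\E[A_1\gamma_1].$$
\end{lemma}

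The proof is given in appendix A. From (\ref{ab}) we have $a_i,b_i\leq C/\eta$.
Both $a_i\gamma_i$ and $b_{i-1}\gamma_i'$ have the form $(S+Z)^{-1}$, with
$S=S_i$ and $S=S_{i-1}$ respectively and with $Z$ independent of $S$. So the
lemma and (\ref{ibp}) give
\begin{equation}\label{flow}
f_i\approx L_i\,\E[A_i\gamma_i],\qquad f_{i-1}\approx L_i\,\E[B_i\gamma_i'].
\end{equation}
In particular $f_i\leq L_i+o(1)$. Moreover $\gamma_i,\gamma_i'\geq c\eta$ with
probability at least $1/2$. Therefore
\begin{equation}\label{apriori}
c\eta\leq a_i,b_i\leq C/\eta,\qquad a_ib_i\leq C,\qquad f_i\geq c\eta^2.
\end{equation}

\subsection{Small singular values}

For a block $I$ put $m(I)=N^{-1}\sum_{j\in I}\E[\eta g_j]$. Since
$\eta g_j\leq1$, Jensen's inequality gives
\begin{equation}\label{mm}
c\,m(I_i)\leq(\eta b_i)^{\beta_i}\leq C\,m(I_i)^{\beta_i},\qquad
c\,m(J_i)\leq(\eta a_i)^{\beta_i}\leq C\,m(J_i)^{\beta_i}.
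\end{equation}

\begin{lemma}\label{weg}
There is $c>0$ such that all the numbers $\eta a_i$, $\eta b_i$ and $m(I)$ are
$O(\eta^c)$, uniformly in $w\in{\cal K}$.
\end{lemma}

\noindent{\bf Proof.} Suppose not. By (\ref{apriori}) and (\ref{mm}) there is a
sequence of pairs $(N,w)$, with $N\to\infty$, along which all the ratios
$\log(\eta a_i)/\log\eta$ and $\log(\eta b_i)/\log\eta$ converge, one of them
to $0$. Call a block $I$ \emph{large} if $m(I)=\eta^{o(1)}$ along this
sequence. By (\ref{mm}), $I_i$ is large if and only if $b_i=\eta^{-1+o(1)}$,
and $J_i$ is large if and only if $a_i=\eta^{-1+o(1)}$. All other blocks have
$m(I)=O(\eta^c)$.

Since $\widehat M$ is square, $\widehat M\widehat M^*$ and
$\widehat M^*\widehat M$ have the same spectrum, so the sums of $m(I)$ over the
row blocks and over the column blocks are equal. Hence some row block and some
column block are large. On the other hand $a_ib_i\leq C$, so the two ends of a
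factor cannot both be large. We reach a contradiction once we show the
following: \emph{if the column end of $X_{i-1}$ is large, so is the column end
of $X_i$.} Indeed all column ends are then large, and so no row block is.

Fix $0<s<\min_i\beta_i$. We use $\min(1,x)\leq x^s$ and Lemma \ref{cav}.

If $(\eps_{i-1},\eps_i)=(1,-1)$, the two column ends coincide.

If $(\eps_{i-1},\eps_i)=(1,1)$, then $\eta\gamma_i'\leq\min(1,\eta^2+\eta A_i)$,
so $m(J_{i-1})\leq C(\eta^2+\eta a_i)^s$. Thus $a_i=\eta^{-1+o(1)}$, and $J_i$
is large.

Now let $\eps_{i-1}=-1$. Then $I_{i-1}$ is large, $b_{i-1}=\eta^{-1+o(1)}$ and
$L_{i-1}=L_i$. From (\ref{flow}) and $(\eta+A_{i-1})\gamma_{i-1}\leq1$ we get
\begin{equation}\label{defect}
\E[1-B_i\gamma_i']\approx\E[1-A_{i-1}\gamma_{i-1}]
\geq\E[\eta\gamma_{i-1}]=\eta^{o(1)}.
\end{equation}
If $\eps_i=1$, then $1-B_i\gamma_i'\leq(\eta+A_i)/B_i$, so the left side of
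(\ref{defect}) is at most $C((\eta+a_i)/b_{i-1})^s$. Thus
$a_i=\eta^{-1+o(1)}$, and $J_i$ is large. If $\eps_i=-1$, then
$1-B_i\gamma_i'\leq(\eta+A_i^{-1})/B_i$, so the left side is at most
$C((\eta+a_i^{-1})/b_{i-1})^s$. Thus $a_i\leq\eta^{1-o(1)}$. It follows that
$\gamma_i^{-1}\leq\eta+A_i+B_i^{-1}\leq\eta^{1-o(1)}$ with probability at least
$1/2$, and $I_i$ is large. \qed

\subsection{Solution of the equations}

\begin{proposition}\label{ident}
The functions $w\,\partial_w\Phi$ are uniformly bounded on ${\cal K}$, and for
every $w\neq0$
$$\lim_{N\to\infty}w\,\partial_w\Phi(w)={\bf 1}_{\eps_1=-1}-\mu(|z|>|w|).$$
\end{proposition}

\noindent{\bf Proof.} Boundedness follows from Lemma \ref{cav}. Let $q_i=f_i$ if
$\eps_i=1$ and $q_i=L_i-f_i$ if $\eps_i=-1$. Since $L_1=1$, we have
$w\partial_w\Phi={\bf 1}_{\eps_1=-1}-q_1+o(1)$. By (\ref{gam}),
$$A_i\gamma_i+B_i\gamma_i'=1-\eta\gamma_i\quad(\sigma_i=-1),\qquad
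(\eta+A_i)\gamma_i=(\eta+B_i)\gamma_i'\quad(\sigma_i=1).$$
With (\ref{flow}) and Lemma \ref{weg}, these give $f_i+f_{i-1}=L_i+o(1)$ and
$f_i=f_{i-1}+o(1)$ respectively. Inverted factors are square, so in all cases
$q_i=q_{i-1}+o(1)$.

Pass to a subsequence along which all the $q_i$ converge to some
$q_*\in[0,1]$. We must show that $q_*=\mu(|z|>|w|)$. As $R$ is strictly
decreasing, it is enough to prove, for $0<q<1$, that
\begin{equation}\label{goal}
q>q_*\ \Rightarrow\ |w|\geq R(q),\qquad\qquad q<q_*\ \Rightarrow\ |w|\leq R(q).
\end{equation}
Write $A_i\gamma_i=v_iS_i/(v_iS_i+Z_i)$, where
$$v_i=a_ib_{i-1}^{\sigma_i},\qquad
Z_i=\eta b_{i-1}{\bf 1}_{\sigma_i=1}+(S_{i-1}+\eta/b_{i-1})^{-\sigma_i},$$
and let $x_i=\E[A_i\gamma_i]$. By (\ref{flow}) and (\ref{apriori}),
$f_i=(1+o(1))\ell_ix_i$. Taking the product around the cycle,
$$\prod_iv_i^{\eps_i}=\prod_i(a_ib_i)^{\eps_i}=|w|^{-2}\prod_if_i^{\eps_i/\beta_i}.$$
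Hence
\begin{equation}\label{w2}
|w|^2=(1+o(1))\prod_{i=1}^n\Big(\ell_i^{1/\beta_i}\Lambda_i(Z_i,x_i)\Big)^{\eps_i}.
\end{equation}

Let $q>q_*$. For large $N$, replacing $x_i$ by $p_i(q)/\ell_i$ lowers every term
of (\ref{w2}). If $\eps_{i-1}=1$, then $\sigma_i=\eps_i$, and deleting
$\eta/b_{i-1}$ from $Z_i$ lowers the $i$th term further. If $\eps_{i-1}=-1$,
then $f_{i-1}\to\ell_{i-1}-q_*>0$, so $\eta/b_{i-1}\leq C\eta a_{i-1}\to0$ by
Lemma \ref{weg}. In both cases $\eta b_{i-1}\to0$. Letting $N\to\infty$ and
comparing with (\ref{R2}), we get $|w|\geq R(q)$.

Let $q<q_*$. Now replacing $x_i$ by $p_i(q)/\ell_i$ raises every term. If
$\eps_{i-1}=-1$, then $\sigma_i=-\eps_i$, and deleting $\eta/b_{i-1}$ raises
the $i$th term further. If $\eps_{i-1}=1$, then $f_{i-1}\to q_*>0$, so
$\eta/b_{i-1}\to0$. We get $|w|\leq R(q)$, which proves (\ref{goal}). \qed

The next lemma is deduced from Lemma \ref{weg} in appendix B.

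\begin{lemma}\label{herm}
Let $U(w)=N^{-1}\log|\det M(w)|^2$. Then
$\sup_{w\in{\cal K}}\E|U(w)-\Phi(w)|\to0$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{main}.} Let $\varphi$ be smooth with compact
support in $\C\setminus\{0\}$. The product $\prod_k\det Q_k$ in (\ref{det})
does not vanish for $w\neq0$, almost surely. So by Lemma \ref{herm}
$$\int\varphi\,d\mu_N=\frac1{4\pi}\int U\,\Delta\varphi\,d^2w
=-\frac1\pi\int\partial_{\bar w}\varphi\;\partial_w\Phi\,d^2w+o(1),$$
where the error tends to zero in $L^1(\P)$. We have
$\int w^{-1}\partial_{\bar w}\varphi\,d^2w=0$. By Proposition \ref{ident} and
dominated convergence, the right side tends to
$$\frac1\pi\int\frac{\partial_{\bar w}\varphi}{w}\,\mu(|z|>|w|)\,d^2w
=\int_0^\infty\varphi_0'(r)\,\mu(|z|>r)\,dr=\int\varphi\,d\mu,$$
where $\varphi_0(r)$ is the mean of $\varphi$ on the circle of radius $r$. Since
$\mu(\C\setminus\{0\})=1$, weak convergence in probability follows. \qed

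\section{Lower bound for the spread of the spectrum}

The quantity $-(\log R^2)'$ is unchanged by dilations. It measures how far apart
the quantiles of $\log|z|$ lie under $\mu$. Put
\begin{gather*}
h_i^+=\frac{{\bf 1}_{\eps_i=1}}{\beta_i},\qquad
h_i^-=\frac{{\bf 1}_{\eps_i=-1}}{\beta_i},\qquad
\theta_i^\pm=\max(1,h_{i-1}^\pm,h_i^\pm),\\
\kappa=\sum_{i=1}^n(\theta_i^+-h_i^+),\qquad
\kappa_i=\theta_i^--h_i^-\geq0,\qquad
\kappa_*=\sum_{i:\,\ell_i=1}\kappa_i.
\end{gather*}

\begin{lemma}\label{ineq}
For every $u>0$,
$$u\phi_i'(u)\Big(\frac{\theta_i^+}{\phi_i(u)}+\frac{\theta_i^-}{1-\phi_i(u)}\Big)\leq1.$$
Equality holds if and only if $\beta_{i-1}=\beta_i$ and either $\sigma_i=-1$ or
$\beta_i=1$. In that case $\phi_i(u)=u^{\beta_i}/(1+u^{\beta_i})$.
\end{lemma}

\noindent{\bf Proof.} We drop the subscript and write $D=u\phi'(u)$.

Suppose first that $\sigma=-1$. Then $T=S/S'$ for independent stable variables
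of exponents $\beta,\beta'$, and $\theta^+=1/\beta$, $\theta^-=1/\beta'$. For
$s>0$ let $x=(us)^\beta$, $y=s^{\beta'}$ and $d\omega=e^{-x-y}ds/s$. Writing
$(uS+S')^{-1}=\int_0^\infty e^{-s(uS+S')}ds$, we find
$$\phi=\int\beta x\,d\omega,\qquad1-\phi=\int\beta'y\,d\omega,\qquad
D=\int\beta\beta'xy\,d\omega,$$
where the third identity comes from differentiating the second. Let
$\langle\cdot\rangle$ be the mean for the probability measure
$(\beta x+\beta'y)\,d\omega=-d(e^{-x-y})$, and let
$\chi=\beta x/(\beta x+\beta'y)$. Integration by parts gives
$\langle x\rangle=\phi$ and $\langle y\rangle=1-\phi$. Also
$\langle x(1-\chi)\rangle=D/\beta$ and $\langle y\chi\rangle=D/\beta'$. Thus
$$1-\frac D{\beta\phi}-\frac D{\beta'(1-\phi)}
=\frac{\langle x\chi\rangle}{\langle x\rangle}-\frac{\langle y\chi\rangle}{\langle y\rangle}.$$
The right side is a positive multiple of the covariance of $x/y$ and $\chi$
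under the probability $\langle y\,\cdot\,\rangle/\langle y\rangle$. Since $\chi$
is a strictly increasing function of $x/y$, this covariance is nonnegative. It
vanishes exactly when $x/y$ is constant, that is when $\beta=\beta'$. In that
case $\phi/(1-\phi)=u^\beta$.

Suppose next that both signs are $+1$. Write $T=SS'$ with $\beta\leq\beta'$, so
that $\theta^+=1/\beta$ and $\theta^-=1$. The claim is $D\leq F(\phi)$, where
$$F(x)=\Big(\frac1{\beta x}+\frac1{1-x}\Big)^{-1}$$
is concave on $(0,1)$. Conditionally on $S'$, this inequality is the first
case, with second exponent $1$ and with $uS'$ in place of $u$. It is strict if
$\beta<1$. Averaging over $S'$ and using Jensen's inequality gives the claim.
If $\beta=1$, then $T=1$ and equality holds.

If both signs are $-1$, replace $(u,T,\phi)$ by $(1/u,1/T,1-\phi)$. \qed

\begin{theorem}\label{lower}
For every product as in section two and every $0<q<1$,
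\begin{equation}\label{LB}
-\frac d{dq}\log R(q)^2\ \geq\ \frac\kappa q+\sum_{i=1}^n\frac{\kappa_i}{\ell_i-q}.
\end{equation}
Equality holds for all $q$ if every $\alpha_i=2$, or if the $\alpha_i$ are all
equal and the signs alternate cyclically. In every other case the inequality is
strict for all $q$. Moreover
\begin{equation}\label{ends}
R(q)^2=q^{-\kappa+o(1)}\quad(q\to0),\qquad
R(q)^2=(1-q)^{\kappa_*+o(1)}\quad(q\to1).
\end{equation}
\end{theorem}

\noindent{\bf Proof.} Lemma \ref{ineq} and the definition of $p_i$ give
$$\frac d{dq}\log u_i\geq\frac{\theta_i^+}q+\frac{\theta_i^-}{\ell_i-q},\qquad
\frac d{dq}\log p_i^{\eps_i/\beta_i}=\frac{h_i^+}q+\frac{h_i^-}{\ell_i-q}.$$
Summing over $i$ proves (\ref{LB}) and the statement on equality.

For $0<s<1/\theta_i^+$ we have $\phi_i(u)\leq u^s\,\E T_i^s$, and
$\E T_i^s<\infty$. By Lemma \ref{ineq} the function
$\phi_i(u)u^{-1/\theta_i^+}$ is decreasing, so
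$\phi_i(u)\geq\phi_i(1)u^{1/\theta_i^+}$ for $u\leq1$. Hence
$u_i(q)=q^{\theta_i^++o(1)}$ as $q\to0$. The same argument applied to
$1-\phi_i$ gives $u_i(q)=(1-q)^{-\theta_i^-+o(1)}$ as $q\to1$, if $\ell_i=1$.
If $\ell_i>1$, then $u_i$ and $p_i$ have finite positive limits at $q=1$.
Substituting in (\ref{R}) gives (\ref{ends}). \qed

\begin{proposition}\label{extremal}
Let $Y=(X_1^{-1}X_2)\cdots(X_{2k-1}^{-1}X_{2k})$ be as in section two, with
$\ell_{2j-1}=\ell_{2j}=1+\lambda_j$, and let $\alpha=\max_i\alpha_i$. For all
$0<q<q'<1$,
$$\frac{R(q)}{R(q')}\ \geq\ \Big(\frac{R_{\rm CL}(q)}{R_{\rm CL}(q')}\Big)^{2/\alpha}
\ \geq\ \frac{R_{\rm CL}(q)}{R_{\rm CL}(q')}.$$
The first inequality is an equality if and only if all the $\alpha_i$ are
equal, and then $R=R_{\rm CL}^{2/\alpha}$. In particular, a single ratio of
quantiles takes its Cauchy-Lorentz value only if all $2k$ matrices have entries
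of finite variance.
\end{proposition}

\noindent{\bf Proof.} Here the right side of (\ref{LB}) is
$$\sum_{j=1}^k\Big(\frac2{\alpha_{2j}\,q}+\frac2{\alpha_{2j-1}(1+\lambda_j-q)}\Big)
\ \geq\ -\frac2\alpha\,\frac d{dq}\log R_{\rm CL}(q)^2.$$
Integrate from $q$ to $q'$. If the indices are not all equal, (\ref{LB}) is
strict. If they are all equal, then $u_i=(q/(\ell_i-q))^{2/\alpha}$ by Lemma
\ref{ineq}, and (\ref{R}) gives $R=R_{\rm CL}^{2/\alpha}$. \qed

\begin{proposition}\label{class}
Let $Y$ be any product as in section two, and let $\nu>0$. The measure $\mu$ is
a dilation of the law with density $\rho_\nu$ if and only if the following
three conditions hold:
\begin{enumerate}
\item all $\ell_i=1$, and all $\alpha_i$ are equal to $\alpha=n/\nu$;
\item exactly half of the factors are inverted;
\item if $\alpha<2$, the signs alternate.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof.} The density $\rho_\nu$ corresponds to
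$R^2=((1-q)/q)^\nu$. Under the three conditions $u_i=(q/(1-q))^{2/\alpha}$, and
(\ref{R}) gives this function.

Conversely, let $R^2$ be a multiple of $((1-q)/q)^\nu$. By (\ref{ends}),
$\kappa=\kappa_*=\nu$, so (\ref{LB}) becomes
$0\geq\sum_{i:\,\ell_i>1}\kappa_i/(\ell_i-q)$. Hence (\ref{LB}) is an equality,
and $\kappa_i=0$ whenever $\ell_i>1$. By Theorem \ref{lower} the indices have a
common value $\alpha$, and the signs alternate if $\alpha<2$. In either case
$\theta_i^\pm=2/\alpha$, so that
$$\kappa=\frac2\alpha\,\#\{i:\eps_i=-1\},\qquad
\kappa_i=\frac2\alpha\,{\bf 1}_{\eps_i=1}.$$
Thus $\ell_i=1$ whenever $\eps_i=1$. Now $\kappa=\kappa_*=\nu$ shows that half of
the factors are inverted and that $\nu=n/\alpha$. Finally $\ell_i=\ell_{i+1}$
when $\eps_i=-1$, so all $\ell_i=1$. \qed

\begin{remark}\rm
The density (\ref{rho}) therefore occurs for every real $\nu\geq1$, already for
one quotient of two square matrices of index $2/\nu$. One quotient of matrices
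with i.i.d.\ Cauchy entries has the macroscopic law of a product of \emph{two}
Cauchy-Lorentz matrices. No product in our class gives $\rho_\nu$ with $\nu<1$.
\end{remark}

\section{Asymptotics at infinity}

\subsection{Independent Cauchy entries}

We now treat the model of the abstract of \cite{Bo}, read literally. By a
\emph{Cauchy matrix} we mean one whose entries are independent copies of
$\xi/N$, where $\xi$ has the complex Cauchy density
$(2\pi)^{-1}(1+|z|^2)^{-3/2}$. Let
$$\Psi(y)=\int_0^\infty\frac{e^{-ys}}{\sqrt{1+s^2}}\,ds.$$

\begin{proposition}\label{cauchy}
For a product of $n\geq2$ independent Cauchy matrices, with sizes as in section
two, the limiting law is given by
$$R(q)=\prod_{i=1}^n\ell_i\Psi(y_i),\qquad\text{where}\quad\ell_i\,y_i\Psi(y_i)=q.$$
As $r\to\infty$,
$$\log\mu(|z|>r)\sim-\Big(\frac r{\ell_1\cdots\ell_n}\Big)^{1/n}.$$
\end{proposition}

\noindent{\bf Proof.} Since $\P(|\xi|>x)=(1+x^2)^{-1/2}$, the variable $\xi/2$
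has index $1$. For $\beta_i=1/2$ we may take $S_i=1/(2\zeta_i^2)$, with
$\zeta_i$ standard real Gaussian. We have
$\E\cos(s\zeta_{i-1}\zeta_i)=(1+s^2)^{-1/2}$, and therefore
$$\phi_i(4y^2)=\E\frac{y^2}{y^2+\zeta_{i-1}^2\zeta_i^2}
=y\int_0^\infty e^{-ys}\,\E\cos(s\zeta_{i-1}\zeta_i)\,ds=y\Psi(y).$$
So $u_i=4y_i^2$. Multiplying the radius in (\ref{R}) by $2^n$ gives
$R=\prod_i(q/y_i)=\prod_i\ell_i\Psi(y_i)$. As $y\to0$ we have
$\Psi(y)\sim\log(1/y)$. Hence $\log y_i\sim\log q$, and
$R(q)\sim\ell_1\cdots\ell_n(\log(1/q))^n$ as $q\to0$. \qed

Thus the product of matrices with unscaled Cauchy entries must be divided by
$N^n$, and the limit has moments of all positive orders. A product of $n$
Cauchy-Lorentz matrices needs no scaling, and its limit has a tail of order
$r^{-2/n}$. The macroscopic law of \cite{Bo} therefore does not extend to
independent Cauchy entries under any rescaling.

\begin{remark}\rm
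Setting $n=1$ formally gives the density $1/\pi$ at the origin, as in
\cite[Theorem 1.3]{BCC}, and an exponential tail of rate $1$. The rate printed
in that theorem is $1/2$. Our proofs do not use that result.
\end{remark}

\subsection{Order of the factors}

\begin{proposition}\label{tail}
For every product as in section two,
$$\kappa=\frac12\sum_{i=1}^n|h_i^+-h_{i-1}^+|+\#\{i:\eps_{i-1}=\eps_i=-1\},$$
and if $\kappa>0$ then $\mu(|z|>r)=r^{-2/\kappa+o(1)}$ as $r\to\infty$. When no
factor is inverted,
$$\kappa=\sum_{i=1}^n\Big|\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\Big|.$$
\end{proposition}

\noindent{\bf Proof.} If $\eps_{i-1}=\eps_i=-1$, then $h_{i-1}^+=h_i^+=0$ and
$\theta_i^+=1$. Otherwise $\theta_i^+=\max(h_{i-1}^+,h_i^+)$. Use
$2\max(x,y)=x+y+|x-y|$ and sum around the cycle. The tail follows by inverting
(\ref{ends}). \qed

\begin{remark}\rm
Let $C_j$, $G_j$ and $F_j$ be independent square Cauchy, normalized Ginibre and
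Cauchy-Lorentz matrices. Each $F_j$ counts as a quotient of two Ginibre
matrices.

1) The limiting spectra of $C_1C_2$ and $G_1G_2$ both have moments of all
positive orders. Yet $C_1C_2G_1G_2$ has the tail $r^{-2+o(1)}$, and
$C_1G_1C_2G_2$ has the tail $r^{-1+o(1)}$. Likewise $C_1C_2F_1F_2$ and
$C_1F_1C_2F_2$ have the tails $r^{-2/3+o(1)}$ and $r^{-1/2+o(1)}$. So the weak
commutation relation of \cite{IK} does not extend to these factors, even in the
limit.

2) Suppose that no factor is inverted and that no entry is heavier than Cauchy,
that is $1\leq\alpha_i\leq2$. Then $\kappa\leq n/2$. At least $2k$ such factors
are needed to reach the tail exponent $2/k$ of $k$ Cauchy-Lorentz matrices.
With $2k$ factors it is reached exactly when the indices alternate between $1$
and $2$. By Proposition \ref{class}, the law $\rho_k$ itself is never reached
without inverses.
\end{remark}

\appendix
\section*{\centering Appendix A}

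We prove Lemma \ref{cav}. Fix $i$ and $j\in I_i$. Let $j'\in J_{i-1}$ be $j$
itself if $\sigma_i=-1$, and the index matched with $j$ if $\sigma_i=1$. Put
$V=\{j,j'\}$. Since $n\geq2$, $V$ is disjoint from $J_i$ and from $I_{i-1}$.
Let $\G'$ be the resolvent obtained after setting to zero the rows and columns
of $H$ indexed by $V$, and write $\G'_{ll}=\ii g_l'$.

\medskip\noindent{\it Concentration.} If $H$ is changed by a Hermitian matrix of
rank at most $4$, then $\G$ changes by a matrix of rank at most $4$ and norm at
most $2/\eta$. Its diagonal therefore changes by at most $8/\eta$ in $\ell^1$
norm. This covers the passage from $\G$ to $\G'$, and also the resampling of one
row of $\widehat M$.

Let $J$ be a block and $0<\beta\leq1$. The average
$\Theta=N^{-1}\sum_{l\in J}g_l^\beta$ is within $CN^{-\beta/4}$ of
$N^{-1}\sum_{l\in J}(g_l+N^{-1/4})^\beta$. Under the changes above, this second
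average moves by at most $8N^{-3/4}/\eta$. The rows of $\widehat M$ are
independent, so by the Efron-Stein inequality its variance is at most
$CN^{-1/2}\eta^{-2}$. Hence $\Theta'=N^{-1}\sum_{l\in J}(g_l')^\beta$ satisfies
\begin{equation}\tag{A.1}\label{conc}
\E|\Theta'-\E\Theta|\approx0.
\end{equation}

\medskip\noindent{\it Schur complement.} Let $x$ be the part of column $j$ of $H$
that comes from $X_i$, and $y$ the part of column $j'$ that comes from
$X_{i-1}$. They are supported on $J_i$ and $I_{i-1}$ respectively. The three
objects $x,y,\G'$ are independent. The coordinates of $x$ and $y$ are
independent, symmetric and bounded by $C\tau$, and by (\ref{hyp}) their
variances are at most $C\tau^2/N$. Put
\begin{gather*}
\widehat A=\sum_l|x_l|^2g_l',\qquad\widehat B=\sum_l|y_l|^2g_l',\\
{\cal E}=|x^*\G'x-\ii\widehat A|+|y^*\G'y-\ii\widehat B|+|x^*\G'y|+|y^*\G'x|.
\end{gather*}
Each of the four terms of ${\cal E}$ is the modulus of a sum over pairs of
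distinct independent centred variables. Therefore
$$\E{\cal E}^2\leq C\tau^4N^{-2}\,\E\tr\big(\G'(\G')^*\big)\leq\frac{C\tau^4}{N\eta^2},
\qquad\text{and also}\qquad\E\widehat A^2\leq\frac{C\tau^4}{\eta^2}.$$
Let $W=x+y$ if $\sigma_i=-1$, and let $W$ be the matrix with columns $x,y$ if
$\sigma_i=1$. The Schur complement formulas read
$$\G_{VV}=(H_{VV}-\ii\eta-W^*\G'W)^{-1},\qquad
\G_{lj}=-(\G'W\G_{VV})_{lj}\quad(l\notin V).$$
Here $H_{VV}=0$ in the first case. In the second, $H_{VV}$ has zero diagonal and
off-diagonal entries $\pm1$.

Replace $W^*\G'W$ by $\ii(\widehat A+\widehat B)$ in the first case and by
$\ii\,{\rm diag}(\widehat A,\widehat B)$ in the second. The inverse has norm at
most $1/\eta$ before and after the replacement, so it changes by at most
${\cal E}/\eta^2$. Let $\widehat\gamma,\widehat\gamma'$ be given by (\ref{gam})
with $\widehat A,\widehat B$ in place of $A_i,B_i$, and let
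$\psi_j=\sum_l\overline{x_l}\,\G_{lj}$. We obtain
$$|g_j-\widehat\gamma|+|g_{j'}-\widehat\gamma'|+|\psi_j-\widehat A\widehat\gamma|
\leq C(1+\widehat A)\,{\cal E}/\eta^2.$$
By the Cauchy-Schwarz inequality the mean of the right side is $\approx0$.

\medskip\noindent{\it Stable approximation.} Write $\beta=\beta_i$. There is a
coupling
$$|\xi_i|^2=\Gamma(1+\beta)^{1/\beta}S+D,$$
with $S$ distributed as $S_i$ and $\E|D|^p<\infty$ for some $p>\beta$. For
$\beta=1$, take $D=|\xi_i|^2-1$, which is centred, and $1<p\leq2$ close to $1$.
For $\beta<1$, recall that $\P(S>t)=t^{-\beta}/\Gamma(1-\beta)+O(t^{-2\beta})$
\cite[XVII.6]{Fe}. By (\ref{hyp}), the upper quantile functions of $|\xi_i|^2$
and of $\Gamma(1+\beta)^{1/\beta}S$ both equal
$c_0s^{-1/\beta}(1+O(s^{\delta'}))$ as $s\to0$, with the same $c_0$ and some
$\delta'>0$. So the quantile coupling works, with $\beta<p\leq1$ close to
$\beta$.

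Apply this coupling independently to the entries that form $x$. Outside an event
of probability $O(\tau^{-\alpha_i})$ none of them is truncated. There, by
stability,
$$\widehat A=|t_i|^2\big(\Gamma(1+\beta)\Theta'\big)^{1/\beta}S_i
+|t_i|^2N^{-1/\beta}\sum_{l\in J_i}g_l'D_l,$$
where $\Theta'$ is taken over $J=J_i$, and $S_i$ is a positive stable variable
independent of $\G'$. The $p$th moment of the last term is at most
$C\eta^{-p}N^{1-p/\beta}\approx0$. For $p\leq1$ this follows by subadditivity.
For $1<p\leq2$ it follows from the von Bahr-Esseen inequality \cite{vBE},
$\E|\sum Z_l|^p\leq2\sum\E|Z_l|^p$ for independent centred $Z_l$.

Using (\ref{conc}), $\Theta'\leq C/\eta$ and $\E S_i^{\beta/2}<\infty$, we
conclude that
$$\P(|\widehat A-a_iS_i|>\eta^K)\approx0\qquad\text{for every }K.$$
The same holds for $\widehat B-b_{i-1}S_{i-1}$. The variables $S_i$ and
$S_{i-1}$ are independent, because given $\G'$ they are built from different
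entries and have fixed laws. As functions of $(A,B)\in[0,\infty)^2$, the
expressions $\gamma$, $\gamma'$ and $A\gamma$ are bounded by $1/\eta$ and are
Lipschitz with constant $O(\eta^{-4})$. This proves the first two assertions of
the lemma, and also $\E\psi_j\approx\E[A_i\gamma_i]$.

\medskip\noindent{\it The derivative.} Let $\widehat M_1$ be the part of
$\widehat M$ that comes from $X_1$. The matrix $\widehat M$ is holomorphic in
$w$, and $w\partial_w\widehat M=-\eps_1\widehat M_1$. Its entries are bounded,
so we may differentiate under the expectation:
$$w\,\partial_w\Phi=-\frac{\eps_1}N\,\E\tr\Big(\widehat M_1\widehat M^*
(\eta^2+\widehat M\widehat M^*)^{-1}\Big).$$
The matrix $\widehat M^*(\eta^2+\widehat M\widehat M^*)^{-1}$ is the lower left
block of $\G$, and its adjoint is the upper right block. So the trace equals
$\sum_{j\in I_1}\psi_j$ if $\eps_1=1$, and the conjugate of this sum if
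$\eps_1=-1$. Since $|I_1|=N$, the last assertion follows. \qed

\section*{\centering Appendix B}

We prove Lemma \ref{herm}. Let $s_l$ be the singular values of $M$, and let
${\cal L}=\max_l|\log s_l|$. We first show that
\begin{equation}\tag{B.1}\label{logs}
\E{\cal L}^2\leq C(\log N)^2.
\end{equation}
Call a random matrix $Z$ \emph{tame} if $\P(\|Z\|>x)\leq N^Cx^{-c}$ for all
$x\geq1$. Sums and products of tame matrices are tame, and so are the $X_i$.

Let $\Delta$ be a nonzero polynomial in the entries of $X_i$ that is affine in
each entry, with coefficients independent of $X_i$. Then $\Delta\neq0$ almost
surely. For each entry $\zeta$, the ratio $\partial_\zeta\Delta/\Delta$ is
either $0$ or $1/(\zeta-\zeta_0)$, with $\zeta_0$ independent of $\zeta$. As
$\zeta$ has a density bounded by $N^C$, the matrix of these ratios is tame.

Taking $\Delta=\det X_i$ shows that $X_i^{-1}$ is tame when $X_i$ is square. Now
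write $Y/w=X_1^{\eps_1}K$, with $K$ independent of $X_1$. If $\eps_1=1$, the
choice $\Delta=\det(1-X_1K)$ shows that $K(1-X_1K)^{-1}$ is tame. If
$\eps_1=-1$, the choice $\Delta=\det(X_1-K)$ shows that $(X_1-K)^{-1}$ is tame.
In these two cases $(1-Y/w)^{-1}$ equals $1+X_1K(1-X_1K)^{-1}$ and
$(X_1-K)^{-1}X_1$ respectively. Hence it is tame, and so is $(1-\Pi)^{-1}$.

The equation $Mx=y$ reads $x_k=Q_k^{-1}y_k+Q_k^{-1}P_kx_{k+1}$. Iterating it
once around the cycle expresses each block of $M^{-1}$ as a fixed polynomial in
the $P_k$, the $Q_k^{-1}$ and $(1-\Pi)^{-1}$. So $M$ and $M^{-1}$ are tame, and
(\ref{logs}) follows.

Let $\varrho=N^{-1}{\rm rank}(M-\widehat M)$. Then $\varrho\leq C$, and counting
the truncated entries gives $\E\varrho\leq C\tau^{-\min_i\alpha_i}\approx0$. By
interlacing, the counting functions of the singular values of $M$ and
$\widehat M$ differ by at most $N\varrho$. Hence the bounded variable
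${\cal M}=N^{-1}\sum_l\eta^2/(\eta^2+s_l^2)$ satisfies, by Lemma \ref{weg},
$$\E{\cal M}\leq\E\varrho+\sum_{I\ {\rm row\ block}}m(I)=O(\eta^c).$$
Let $\widehat U=N^{-1}\log\det(\eta^2+\widehat M\widehat M^*)$. Apply the
inequality $\log(1+x)\leq\frac x{1+x}(1+\log(1+x))$ with $x=\eta^2/s_l^2$, and
then interlacing together with $\|\widehat M\|\leq N^2$. This gives
$$|U-\widehat U|\leq(2+2{\cal L}){\cal M}+C\varrho\,({\cal L}+\log N).$$
By (\ref{logs}) and the Cauchy-Schwarz inequality, the mean of the right side is
$O(\eta^{c/2}\log N)$, which tends to zero.

Finally, resampling one row of $\widehat M$ changes $\widehat U$ by at most
$CN^{-1}\log N$, again by interlacing. The Efron-Stein inequality gives
${\rm Var}\,\widehat U\leq CN^{-1}(\log N)^2$. Since $\Phi=\E\widehat U$, the
lemma follows. \qed

\end{document}
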